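\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\begin{frontmatter}

\title{Convex co-design of Koopman liftings and robust controllers for first-order exact surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust Koopman-based control needs a lifting function and a bound on the truncation error, and both are hard to obtain.
We study the design that treats the bilinear term and the error as uncertainties and uses a feedback linear in the lifted state.
For surrogates that match the linearization at the origin, with errors measured in a weighted norm, we show that the joint search over all higher-order observables, surrogates, and controllers is a convex problem in function space, once the first-order observables, one multiplier, and the decay rate are fixed.
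This description is exact up to an arbitrarily small loss in the rate, and a linear surrogate with $2n+m+1$ observables reproduces every such design for $n$ states and $m$ inputs.
For a given lifting, we then learn a controller from the linearization and noise-free closed-loop data, without a surrogate or an error bound.
Suppose that the global and local errors of some well-conditioned design use fractions $\theta$ and $\theta_0$ of its robustness margin.
If $\theta^2+\theta_0^2<1$, the Lyapunov decrease fails only polynomially often.
If $\theta^2+\theta_0^2>1$, every method can need a number of samples exponential in $m$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
A stabilizing feedback for a nonlinear system is usually certified by a Lyapunov function, and searching for both at once is a nonconvex problem.
Convex alternatives include density functions \citep{rantzer} and contraction metrics \citep{ccm} for known dynamics, and nonlinearity cancellation \citep{cancel} for measured data.

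The Koopman operator offers another route.
The state is lifted by finitely many observables, a linear or bilinear surrogate is fitted to data \citep{edmd}, and the controller is designed for the surrogate.
\cite{source} obtained closed-loop guarantees from a linear matrix inequality (LMI) that accounts for a finite-gain bound on the truncation error.
They left two questions open: how to choose the lifting, and how to obtain the bound.
Later bounds rely on invariant dictionaries \citep{feedback} or on kernel methods with data that fill the domain; see the survey by \cite{survey}.
The set-membership design of \cite{xie} avoids identifying a single surrogate, but takes the lifting and the bound as given.
Liftings themselves are commonly trained by nonconvex optimization \citep{lusch}.
The convex construction of \cite{korda} targets prediction, and the structural results of \cite{yi} and \cite{shang} concern exact linear liftings.
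\cite{tik} train surrogates that match the linearization at the origin and prove local stability for them.

In this paper, we address both questions by eliminating the surrogate.
Theorem~\ref{thm:convex} considers surrogates that match the linearization, and error bounds in a weighted norm.
For fixed first-order observables, multiplier, and decay rate, it describes the designs obtainable from \emph{all} further observables, of any number, by one convex problem.
It also shows that $2n+m+1$ observables always suffice, at an arbitrarily small loss in the rate.
Theorem~\ref{thm:learning} considers a given lifting, a known linearization, and noise-free data.
It learns a controller with polynomially many failed experiments whenever some unknown, well-conditioned surrogate satisfies the LMI with a reserve.
A reserve factor above $\sqrt2$ on the error bound suffices for every surrogate, and any factor above $1$ suffices for those that match the linearization.
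Neither invariance nor a covering of the domain is needed.
Theorem~\ref{thm:lower} shows that the underlying threshold cannot be improved for systems with many inputs.

Several ingredients come from earlier work.
The factorization of the Lyapunov matrix is of the type used by \cite{scherer}, and the resulting conditions resemble approximate feedback linearization \citep{krener}.
Subtracting a linear response from a measured trajectory is familiar from online control \citep{simchowitz}.
Cutting planes were used to learn Lyapunov functions by \cite{ravan}, who need a demonstrator, and \cite{ho} bound the number of mistakes given a robust design oracle.
Adaptation under finite-gain errors was studied by \cite{chen} for fully actuated linear models.
Our lower bound hides a direction in high dimension, as in \cite{du}.

\emph{Outline:}
Section~\ref{sec:koopman} defines the class of designs.
Section~\ref{sec:convex} derives its convex representation, and Section~\ref{sec:learning} treats learning from data.
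Two examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:}
Stacked vectors are written $(a,b)$, and $\|a\|_W^2=a^\top Wa$.
On $\R^n\times\R^m$ we use $\langle(x,u),(\hat x,\hat u)\rangle_\gamma=x^\top\hat x+\gamma u^\top\hat u$ with norm $\|\cdot\|_\gamma$.
A function is \emph{of higher order} if it is continuous and $o(\|x\|)$ as $x\to0$.
The symbol $\otimes$ is the Kronecker product, and $\star$ marks symmetric blocks.

\section{Koopman-based certificates}\label{sec:koopman}
We first state the robust design in a form that allows the lifting to vary.

\emph{Liftings:}
Consider
\begin{equation}\label{eq:plant}
x^+=f(x)+g(x)u,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
with $f,g\in C^1$ and $f(0)=0$.
Its linearization is $\Gamma=[F\ \ G]$, where $F=\frac{\partial f}{\partial x}(0)$ and $G=g(0)$.
We fix a neighborhood $\cD\subseteq\cX\times\R^m$ of the origin such that $x^+\in\cX$ for all $(x,u)\in\cD$.
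A \emph{lifting} is a map
\begin{equation*}
\Phi=(\psi,\eta):\cX\to\R^n\times\R^{N-n},
\end{equation*}
where $\psi(x)-x$ and $\eta$ are of higher order.
We call $\psi$ the \emph{first-order observables} and set $J=[I_n\ \ 0]^\top$.
Monomial liftings have $\psi(x)=x$.
By a QR decomposition, every continuous $\Phi$ with $\Phi(0)=0$ and a Jacobian of rank $n$ at the origin takes this form after an orthogonal change of the lifted coordinates and a linear change of $x$.

A \emph{surrogate} $(A,B_0,B_1)$ defines the truncation error $\varepsilon$ by
\begin{equation}\label{eq:surrogate}
\Phi(x^+)=Az+B_0u+B_1(u\otimes z)+\varepsilon(x,u),
\end{equation}
where $z=\Phi(x)$.

\begin{defn}\label{def:cert}
A \emph{certificate} consists of a lifting, a surrogate, a gain $K$, matrices $W,\Omega\succ0$ and $Q\succeq0$, a rate $\rho\in(0,1)$, and scalars $\lambda,\omega\ge0$ with multiplier $\gamma:=\lambda+\omega>0$, such that
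\begin{equation}\label{eq:bound}
\|\Phi(x)\|_Q\le1,\quad
\|\varepsilon(x,u)\|_\Omega^2\le\|\Phi(x)\|^2+\omega\|u\|^2
\end{equation}
on $\cD$, and, for all $z,e\in\R^N$ and $w\in\R^{mN}$,
\begin{multline}\label{eq:lmi}
\|(A+B_0K)z+B_1w+e\|_W^2+\|z\|^2+\gamma\|Kz\|^2\\
\le\rho\|z\|_W^2+\lambda\|w\|_{I\otimes Q}^2+\|e\|_\Omega^2 .
\end{multline}
Its feedback and Lyapunov function are $\mu(x)=K\Phi(x)$ and $V(x)=\|\Phi(x)\|_W^2$.
\end{defn}

Setting $w=0$ and $e=0$ gives
\begin{equation}\label{eq:Wlower}
I+\gamma K^\top K\preceq\rho W .
\end{equation}
Setting $z=\Phi(x)$, $u=\mu(x)$, $w=u\otimes z$, and $e=\varepsilon(x,u)$ gives $V(x^+)\le\rho V(x)$ whenever $(x,\mu(x))\in\cD$.
Hence $\Phi(x_k)$ decays exponentially on every sublevel set of $V$ on which $(x,\mu(x))\in\cD$.

For a centered ellipsoid ($S_z=0$), the dualized robust LMI of \cite{source} gives \eqref{eq:lmi} for some $\rho<1$.
In their notation,
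\begin{gather*}
\Omega=L_\varepsilon^{-2}I,\quad\omega=0,\quad Q=-Q_z/R_z,\\
W=\tau L_\varepsilon^{-2}P^{-1},\quad\lambda=\tau L_\varepsilon^{-2}R_z .
\end{gather*}
As in the later literature, we impose the error bound on all of $\cD$, so that it does not depend on the gain.
The term $\omega\|u\|^2$ accommodates proportional bounds as in \cite{feedback}, and $\Omega$ lets observables have different accuracies.

\emph{Global and local errors:}
The linear part of $\varepsilon$ is
\begin{equation*}
\varepsilon_0(\hat v)=J\Gamma\hat v-AJ\hat x-B_0\hat u,\qquad\hat v=(\hat x,\hat u).
\end{equation*}
Let $\theta,\theta_0\ge0$ be the smallest numbers with
\begin{align*}
\|\varepsilon(x,u)\|_\Omega^2&\le\theta^2(\|\Phi(x)\|^2+\omega\|u\|^2)&&\text{on }\cD,\\
\|\varepsilon_0(\hat v)\|_\Omega^2&\le\theta_0^2(\|\hat x\|^2+\omega\|\hat u\|^2)&&\text{on }\R^{n+m}.
\end{align*}
Since $\varepsilon(t\hat v)/t\to\varepsilon_0(\hat v)$ as $t\to0$, we have $\theta_0\le\theta\le1$.
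A certificate is \emph{first-order exact} if $\theta_0=0$, that is, $AJ=JF$ and $B_0=JG$.
This is the tangent invariance of \cite{tik}.
It holds for Taylor (Carleman) truncations and is a linear constraint in least-squares identification.

\section{Convex representation of Koopman-based designs}\label{sec:convex}
Definition~\ref{def:cert} contains products of the observables, the surrogate, the weights, and the gain, and even the dimension $N$ is unknown.
Section~\ref{sec:problem} formulates a convex problem without these objects, and Section~\ref{sec:elimination} shows that it yields the same designs.

\subsection{Problem setting}\label{sec:problem}
Fix $\psi$, $\gamma>0$, and $\rho\in(0,1)$.
The decision variables are
\begin{itemize}
\item an $n\times n$ matrix $X\succ0$ and a matrix $Y\in\R^{m\times n}$,
\item higher-order functions $p:\cX\to\R^n$ and $q:\cX\to\R^m$,
\item a continuous $S:\cX\to[0,\infty)$ with $S(x)=o(\|x\|^2)$,
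\item an auxiliary function $d:\cX\to\R^n$.
\end{itemize}
A transition $(x,u,x^+)$ determines
\begin{equation*}
v=(\psi(x),u),\qquad r=\psi(x^+)-\Gamma v .
\end{equation*}
For $\zeta,b\in\R^n$, let
\begin{align*}
v'&=(X\zeta-p(x),\;Y\zeta+q(x)),\\
E(b)&=\|\Gamma v'+b\|_{X^{-1}}^2-\rho\,(\zeta^\top X\zeta+S(x)).
\end{align*}
Problem $\mathsf C(\psi,\gamma,\rho)$ requires, for all $\zeta\in\R^n$,
\begin{subequations}\label{eq:C}
\begin{align}
E(r+p(x^+))+S(x^+)+\|v'\|_\gamma^2&\le\|v\|_\gamma^2,\label{eq:Ca}\\
E(d(x))+\|v'\|_\gamma^2&\le0,\label{eq:Cb}
\end{align}
\end{subequations}
where \eqref{eq:Ca} is imposed on $\cD$ and \eqref{eq:Cb} on $\cX$.
With $\xi=\psi+p$, a solution defines
\begin{equation}\label{eq:muV}
\mu=YX^{-1}\xi+q,\qquad V=\|\xi\|_{X^{-1}}^2+S .
\end{equation}
For $u=\mu(x)$ and $\zeta=X^{-1}\xi(x)$, we have $v'=v$.
Then \eqref{eq:Ca} reads $V(x^+)\le\rho V(x)$, and \eqref{eq:Cb} gives $V\ge\|\psi\|^2$.
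One may view $\xi$ and $q$ as an approximate feedback linearization, and $S$ as a storage function for its defect.

The problem is convex.
By a Schur complement, each instance of \eqref{eq:C}, taken over all $\zeta$, is the LMI
\begin{equation*}
\begin{bmatrix}
\rho X&\star&\star&\star&\star\\
0&\varphi&\star&\star&\star\\
FX+GY&b-Fp+Gq&X&\star&\star\\
X&-p&0&I&\star\\
Y&q&0&0&\gamma^{-1}I
\end{bmatrix}\succeq0
\end{equation*}
of size $3n+m+1$, with $p,q$ evaluated at $x$.
For \eqref{eq:Ca}, $b=r+p(x^+)$ and $\varphi=\rho S(x)-S(x^+)+\|v\|_\gamma^2$.
For \eqref{eq:Cb}, $b=d(x)$ and $\varphi=\rho S(x)$.

\subsection{Elimination of the lifting and the surrogate}\label{sec:elimination}
Partition $z=(z_1,z_2)$ with $z_1\in\R^n$.
Every pair $W\succ0$, $K$ can be written as
\begin{equation}\label{eq:param}
\begin{aligned}
\|z\|_W^2&=\|z_1+Mz_2\|_{X^{-1}}^2+\|z_2\|_Z^2,\\
Kz&=YX^{-1}(z_1+Mz_2)+Hz_2,
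\end{aligned}
\end{equation}
with $X=W_{11}^{-1}$, $M=XW_{12}$, $Z=W_{22}-W_{21}M\succ0$, $Y=K_1X$, and $H=K_2-K_1M$.
For a certificate, set
\begin{equation}\label{eq:pqS}
p=M\eta,\qquad q=H\eta,\qquad S=\|\eta\|_Z^2 .
\end{equation}
Then \eqref{eq:muV} returns its feedback and Lyapunov function.

The key step is to apply \eqref{eq:lmi} to the difference between a transition of \eqref{eq:plant} and a transition of its linearization.

\begin{lem}\label{lem:shift}
If a certificate is first-order exact, then the variables \eqref{eq:param}, \eqref{eq:pqS} satisfy \eqref{eq:Ca}.
If only $\theta^2+\theta_0^2\le1$, they satisfy, on $\cD$ and for all $\zeta$,
\begin{equation}\label{eq:R}
E(r+p(x^+))+S(x^+)\le2\langle v,v-v'\rangle_\gamma .
\end{equation}
\end{lem}
\begin{pf}
Let $\hat v=(\hat x,\hat u)=v-v'$ and
\begin{equation}\label{eq:zprime}
z'=\Phi(x)-J\hat x=(X\zeta-p(x),\,\eta(x)).
\end{equation}
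By \eqref{eq:param}, $\|z'\|_W^2=\zeta^\top X\zeta+S(x)$ and $Kz'=Y\zeta+q(x)=u-\hat u$.
Take $w=u\otimes\Phi(x)$ and $e=\varepsilon(x,u)-\varepsilon_0(\hat v)$.
Then \eqref{eq:surrogate} yields
\begin{align*}
(A+B_0K)z'+B_1w+e&=\Phi(x^+)-J\Gamma\hat v\\
&=(\Gamma v'+r,\,\eta(x^+)),
\end{align*}
which no longer contains the surrogate.
Since $\|w\|_{I\otimes Q}\le\|u\|$, inequality \eqref{eq:lmi} at $(z',w,e)$ gives
\begin{multline*}
E(r+p(x^+))+S(x^+)+\|v'\|_\gamma^2\\
\le\lambda\|u\|^2+\|e\|_\Omega^2-\|\eta(x)\|^2 .
\end{multline*}
If $\theta_0=0$, the right-hand side is at most $\|v\|_\gamma^2$ by \eqref{eq:bound}.
In general, the triangle and Cauchy--Schwarz inequalities and $\omega\le\gamma$ give
\begin{equation*}
\|e\|_\Omega^2\le(\theta^2+\theta_0^2)\big(\|\Phi(x)\|^2+\omega\|u\|^2+\|\hat v\|_\gamma^2\big).
\end{equation*}
The right-hand side above is then at most $\|v\|_\gamma^2+\|\hat v\|_\gamma^2$, and \eqref{eq:R} follows from
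$\|v\|_\gamma^2+\|\hat v\|_\gamma^2-\|v'\|_\gamma^2=2\langle v,\hat v\rangle_\gamma$.\hfill$\square$
\end{pf}

Our main result shows that, in the first-order exact case, this elimination can be reversed.

\begin{thm}\label{thm:convex}
Fix $\psi$, $\gamma>0$, and $0<\rho<\rho'<1$.
\begin{enumerate}[(i)]
\item Every first-order exact certificate with parameters $(\psi,\gamma,\rho)$, of any dimension $N$, yields a solution of $\mathsf C(\psi,\gamma,\rho)$ with the same $\mu$ and $V$.
\item Every solution of $\mathsf C(\psi,\gamma,\rho)$ yields a first-order exact certificate with parameters $(\psi,\gamma,\rho')$ and the same $\mu$ and $V$, in which $N=2n+m+1$, $B_1=0$, and $\omega=\gamma$.
\end{enumerate}
\end{thm}
\begin{pf}
(i) Lemma~\ref{lem:shift} gives \eqref{eq:Ca}.
For $x\in\cX$ and $z'$ as in \eqref{eq:zprime}, first-order exactness gives
\begin{equation*}
(A+B_0K)z'=J\Gamma v'+A\,(0,\eta(x)).
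\end{equation*}
Let $d(x)=[I\ \ M]A\,(0,\eta(x))$.
By \eqref{eq:param}, the squared $W$-norm of this vector is at least $\|\Gamma v'+d(x)\|_{X^{-1}}^2$.
Thus \eqref{eq:lmi} at $(z',0,0)$ implies \eqref{eq:Cb}.

(ii) \emph{Step 1: a quadratic form.}
Fix $\rho_1\in(\rho,\rho')$.
For $y=(y_1,y_2)\in\R^n\times\R^m$ and $b\in\R^n$, define
\begin{equation*}
\cQ(y,b)=\max_\zeta\ \|\Gamma v'+b\|_{X^{-1}}^2+\|v'\|_\gamma^2-\rho_1\zeta^\top X\zeta,
\end{equation*}
where now $v'=(X\zeta-y_1,Y\zeta+y_2)$.
By \eqref{eq:Cb} at $x=0$, the part of the maximand that is quadratic in $\zeta$ is at most $(\rho-\rho_1)\zeta^\top X\zeta$.
Hence the maximum exists, and $\cQ$ is a quadratic form.
Taking $\zeta=0$ shows that it is positive definite.
Completing the square gives
\begin{equation*}
\cQ(y,b)=\|b-Cy\|_{\Omega_1}^2+\|y\|_D^2,\qquad\Omega_1,D\succ0 .
\end{equation*}
With $y(x)=(p(x),q(x))$, conditions \eqref{eq:C} imply $\|y(x)\|_D^2\le\rho_1S(x)$ on $\cX$ and, on $\cD$,
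\begin{equation}\label{eq:Qa}
\cQ(y(x),r+p(x^+))+S(x^+)\le\|v\|_\gamma^2+\rho_1S(x).
\end{equation}

\emph{Step 2: the certificate.}
Choose $\alpha>0$ with $\alpha^2I\preceq(\rho'/\rho_1-1)D$, and set
\begin{equation*}
s(x)=\sqrt{\rho_1S(x)-\|y(x)\|_D^2},\qquad\Phi=(\psi,\alpha y,s).
\end{equation*}
This is a lifting of dimension $2n+m+1$.
Write an arbitrary vector of the lifted space as $z=(z_1,\alpha y,s)$.
Let $\Sigma(y,s)=(\|y\|_D^2+s^2)/\rho_1$ and define
\begin{align*}
Az+B_0u&=J(Fz_1+Gu+Cy),\\
Kz&=YX^{-1}(z_1+y_1)+y_2,\\
\|z\|_W^2&=\|z_1+y_1\|_{X^{-1}}^2+\Sigma(y,s),\\
\|z\|_\Omega^2&=\|z_1+y_1\|_{\Omega_1}^2+\Sigma(y,s),
\end{align*}
together with $B_1=0$, $Q=0$, $\lambda=0$, and $\omega=\gamma$.
The surrogate is first-order exact, and $W,\Omega\succ0$.
Since $\Sigma(y(x),s(x))=S(x)$, we recover \eqref{eq:muV}.

\emph{Step 3: the error bound.}
The truncation error is $\varepsilon=(r-Cy(x),\alpha y(x^+),s(x^+))$.
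By \eqref{eq:Qa},
\begin{align*}
\|\varepsilon\|_\Omega^2&=\cQ(y(x),r+p(x^+))-\|y(x)\|_D^2+S(x^+)\\
&\le\|v\|_\gamma^2+s(x)^2\le\|\Phi(x)\|^2+\gamma\|u\|^2 .
\end{align*}

\emph{Step 4: the LMI.}
Let $z=(z_1,\alpha y,s)$ and $e=(e_1,\alpha\tilde y,\tilde s)$ be arbitrary.
In the definition of $\cQ$, take $b=Cy+e_1+\tilde y_1$ and $\zeta=X^{-1}(z_1+y_1)$, so that $v'=(z_1,Kz)$.
Then
\begin{align*}
&\|(A+B_0K)z+e\|_W^2+\|z_1\|^2+\gamma\|Kz\|^2\\
&\quad=\|\Gamma v'+b\|_{X^{-1}}^2+\|v'\|_\gamma^2+\Sigma(\tilde y,\tilde s)\\
&\quad\le\cQ(y,b)+\rho_1\zeta^\top X\zeta+\Sigma(\tilde y,\tilde s)\\
&\quad=\|e\|_\Omega^2+\rho_1\|z\|_W^2-s^2 .
\end{align*}
Adding $s^2+\alpha^2\|y\|^2$ and using $\alpha^2\|y\|^2\le(\rho'-\rho_1)\|z\|_W^2$ gives \eqref{eq:lmi} with rate $\rho'$.\hfill$\square$
\end{pf}

Both directions preserve $\mu$ and $V$, and therefore the certified sublevel sets.
Applying (i) and then (ii) compresses every first-order exact certificate to $2n+m+1$ observables and a linear surrogate.
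Part (i) includes the unweighted bound of \cite{source}, whereas part (ii) uses the freedom in $\Omega$ and $\omega$.

Problem $\mathsf C$ is posed in function space, but a polynomial ansatz is enough on compact domains.

\begin{cor}\label{cor:poly}
Let $\psi(x)=x$, and let $\cX$ and $\cD$ be compact.
If some first-order exact certificate has parameters $(\psi,\gamma,\rho)$, then $\mathsf C(\psi,\gamma,\rho')$ has a solution with polynomial $p,q,S,d$ for every $\rho'\in(\rho,1)$.
\end{cor}
\begin{pf}
By Theorem~\ref{thm:convex}, there is a certificate with $B_1=0$, $Q=0$, $\omega=\gamma$, and rate $\rho'/(1+t)$ for some $t>0$.
Add $t$ times \eqref{eq:Wlower} to \eqref{eq:lmi} and divide by $1+t$.
This gives a certificate with weights $W/(1+t)$ and $\Omega/(1+t)$, rate $\rho'$, and $\theta<1$.

For each $\epsilon>0$, there is a higher-order polynomial $\tilde\eta$ with $\|\tilde\eta(x)-\eta(x)\|\le\epsilon\|x\|$ on $\cX$.
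Indeed, cut $\eta$ off near the origin, extend and mollify it, approximate the result in $C^1$ by a polynomial on a ball containing $\cX$, and remove the affine Taylor part.
Replacing $\eta$ by $\tilde\eta$ changes $\Phi(x)$ and $\varepsilon(x,u)$ by $O(\epsilon)\|(x,u)\|$, uniformly on $\cD$.
Since $\theta<1$, $\omega>0$, and $\|\Phi(x)\|\ge\|x\|$, the bound \eqref{eq:bound} persists for small $\epsilon$.
The construction in Theorem~\ref{thm:convex}(i) now gives polynomials.\hfill$\square$
\end{pf}

\section{Data-driven controller design without error bounds}\label{sec:learning}
Inequality \eqref{eq:R} is also convex in the decision variables, and it involves neither the surrogate nor $\Omega$.
Section~\ref{sec:scheme} uses it to learn a controller, now also when no first-order exact certificate is assumed.
Section~\ref{sec:sharp} shows that the condition on $\theta^2+\theta_0^2$ is sharp.

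\subsection{Controller from closed-loop data}\label{sec:scheme}
Fix a lifting on $\cX=\R^n$, matrices $Q_0,R_0\succeq0$, and
\begin{equation*}
\cD=\{(x,u)\mid\|\Phi(x)\|_{Q_0}\le1,\ \|u\|_{R_0}\le1\}.
\end{equation*}
Let a conditioning bound $\kappa\ge3$ and a reserve $\delta\in(0,1]$ be given.

\begin{assum}\label{ass:exist}
We have $\|\Gamma\|\le\kappa$, and there are a certificate with data $W_*,K_*,\gamma_*,\rho_*$ and a level $c_*$ such that
\begin{gather*}
W_*\preceq\kappa I,\quad\rho_*\le1-2/\kappa,\quad\gamma_*,c_*\in[1/\kappa,\kappa],\\
W_*\succeq c_*Q_0,\quad W_*\succeq c_*K_*^\top R_0K_* .
\end{gather*}
\end{assum}
The second line says that the ellipsoid $\|z\|_{W_*}^2\le c_*$ respects the constraints.
For $Q_0=Q$ and $R_0=0$, this ellipsoid is the region of attraction in \cite{source}.
Let
\begin{equation*}
\cX_0=\{x\mid(1+\delta)^2\|\Phi(x)\|_{W_*}^2\le c_*\}.
\end{equation*}
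The learner knows neither the certificate nor $\cX_0$.

Data are generated in \emph{runs}.
Each run starts at an arbitrary $x_0\in\cX_0$.
After seeing $x_0$, the learner selects $\mu=K\Phi$ and $V=\|\Phi\|_W^2$, and $\mu$ is applied for any number of steps.
The run \emph{fails}, and is stopped, at the first step with
\begin{equation}\label{eq:fail}
V(x_{k+1})>(1-1/\kappa)V(x_k).
\end{equation}

\begin{thm}\label{thm:learning}
Suppose that Assumption~\ref{ass:exist} holds with
\begin{equation}\label{eq:reserve}
(1+\delta)(\theta^2+\theta_0^2)\le1,
\end{equation}
and let $\ell=N(N+1)/2+mN$.
There is a learner that uses only $\Phi,\Gamma,Q_0,R_0,\kappa,\delta$ and the noise-free transitions of its runs, with the following properties.
\begin{enumerate}[(i)]
\item Every applied pair $(x_k,u_k)$ lies in $\cD$, and, as long as a run has not failed, $\|\Phi(x_k)\|^2\le2\kappa(1-1/\kappa)^k$.
\item Over any sequence of runs, the number of updates, and hence of failures, is
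\begin{equation*}
O\big(\delta^{-2}\ell^2\log^2(\kappa)\log(\ell\kappa/\delta)\big).
\end{equation*}
Each update solves one semidefinite program of size polynomial in $N$ and $m$.
\end{enumerate}
\end{thm}
\begin{pf}
\emph{Step 1: two scalars.}
Let $\mathcal G$ contain the integer powers of $1+\delta$ in $[1/(2\kappa),2\kappa]$, so that $|\mathcal G|=O(\delta^{-1}\log\kappa)$.
There is a pair $(\gamma,c)\in\mathcal G^2$ with $t:=\gamma/\gamma_*\in[1,1+\delta]$ and $tc_*/(1+\delta)\le c\le tc_*$.
We call it \emph{correct}.
Multiplying $W_*,\Omega,\lambda,\omega$ by $t$ preserves \eqref{eq:lmi} and increases $\theta^2+\theta_0^2$ by at most the factor $t$.
Let $\vartheta_*=(X,Y,M,H,Z)$ represent $(tW_*,K_*)$ through \eqref{eq:param}.
By \eqref{eq:reserve} and Lemma~\ref{lem:shift}, $\vartheta_*$ satisfies \eqref{eq:R} with this $\gamma$ and $\rho=1-2/\kappa$.
Moreover, its Lyapunov function satisfies $V_{\vartheta_*}\le c/(1+\delta)$ on $\cX_0$.

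\emph{Step 2: admissible parameters.}
For any pair in $\mathcal G^2$, let $\Theta$ be the set of $\vartheta=(X,Y,M,H,Z)$ with $X\succeq I/(2\kappa)$ and $Z\preceq2\kappa I$ whose matrices $W,K$ in \eqref{eq:param} satisfy
\begin{equation}\label{eq:Theta}
W\succeq I+\gamma K^\top K,\ \ W\succeq cQ_0,\ \ W\succeq cK^\top R_0K .
\end{equation}
The substitution $z=(X\zeta-Mz_2,z_2)$ turns $W$ into $\mathrm{diag}(X,Z)$ and makes $z$ and $Kz$ affine in $\vartheta$.
By Schur complements, $\Theta$ is therefore defined by LMIs.
The first condition in \eqref{eq:Theta} gives
\begin{equation*}
X^2+\gamma Y^\top Y\preceq X,\qquad I+M^\top M+\gamma H^\top H\preceq Z .
\end{equation*}
Thus $X^{-1}$ and all five blocks have spectral norm at most $2\kappa$, and $\Theta$ has Frobenius diameter at most $R=9\kappa\sqrt N$.
For the correct pair, $\vartheta_*\in\Theta$ by \eqref{eq:Wlower} and Assumption~\ref{ass:exist}.

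The learner keeps a point $\bar\vartheta\in\Theta$ and starts a run only once $V_{\bar\vartheta}(x_0)\le c$.
Then \eqref{eq:Theta} and $c\le2\kappa$ give (i).

\emph{Step 3: cuts.}
Two events trigger an update, and each defines a convex function $h$ on $\Theta$.
The estimates involving $\vartheta_*$ refer to the correct pair.

If $\nu:=V_{\bar\vartheta}(x_0)>c$, take $h(\vartheta)=V_\vartheta(x_0)$.
Then $h(\bar\vartheta)-h(\vartheta_*)\ge\delta\nu/2$.

If a run fails at $(x,u,x^+)$, let $\nu=V_{\bar\vartheta}(x^+)>0$.
Take $h$ to be the left-hand side minus the right-hand side of \eqref{eq:R}, with \eqref{eq:pqS}, $\rho=1-2/\kappa$, and the fixed vector $\zeta=\bar X^{-1}(\psi(x)+\bar M\eta(x))$.
At $\bar\vartheta$ we have $v'=v$, so \eqref{eq:fail} gives
\begin{equation*}
h(\bar\vartheta)=V_{\bar\vartheta}(x^+)-\rho V_{\bar\vartheta}(x)\ge\nu/\kappa,\qquad h(\vartheta_*)\le0 .
\end{equation*}

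In both cases, \eqref{eq:Theta} bounds the data vectors in $h$ by $\kappa^{O(1)}\sqrt\nu$; for a failure we use $V_{\bar\vartheta}(x)\le3\nu/2$.
Each block of $\nabla h(\bar\vartheta)$ is a sum of boundedly many outer products.
Their factors arise from the data vectors by boundedly many multiplications with matrices or scalars of norm at most $2\kappa$.
Hence $\|\nabla h(\bar\vartheta)\|\le\kappa^{O(1)}\nu$.
By convexity, the normalized gradient $a$ satisfies
\begin{equation}\label{eq:cut}
a^\top(\bar\vartheta-\vartheta_*)\ge\varrho:=\delta\kappa^{-C_0}
\end{equation}
with an absolute constant $C_0>0$.
Here the parameter space is identified isometrically with $\R^\ell$.

\emph{Step 4: counting.}
The learner also keeps the ellipsoid $\{\vartheta\mid\|\vartheta-\bar\vartheta\|_\Pi\le1\}$, initially with $\Pi=R^{-2}I$.
The central-cut update \citep[Ch.~3]{gls} is
\begin{align*}
\tilde\vartheta&=\bar\vartheta-\frac{\Pi^{-1}a}{(\ell+1)\|a\|_{\Pi^{-1}}},\\
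\Pi^+&=\Big(1-\frac1{\ell^2}\Big)\Big(\Pi+\frac{2}{\ell-1}\frac{aa^\top}{\|a\|_{\Pi^{-1}}^2}\Big).
\end{align*}
The new ellipsoid contains the half of the old one on which $a^\top(\vartheta-\bar\vartheta)\le0$, and $\det\Pi^+\ge e^{1/(\ell+1)}\det\Pi$.
The next $\bar\vartheta$ is the projection of $\tilde\vartheta$ onto $\Theta$ in the norm $\|\cdot\|_{\Pi^+}$, which is a semidefinite program.

For the correct pair, the projection does not increase the distance to $\vartheta_*\in\Theta$.
So $\vartheta_*$ stays in the ellipsoid, and \eqref{eq:cut} gives $\|a\|_{\Pi^{-1}}\ge\varrho$.
By induction, $\|\Pi\|\le2(\ell+1)/\varrho^2$.
Comparing with the growth of $\det\Pi$, at most
\begin{equation*}
\ell(\ell+1)\log\big(2(\ell+1)R^2/\varrho^2\big)
\end{equation*}
cuts can occur.
The learner goes through $\mathcal G^2$ and moves to the next pair if $\Theta$ is empty, a gradient vanishes, or a cut beyond this budget is requested.
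It never leaves the correct pair, which proves (ii).\hfill$\square$
\end{pf}

Since $\theta_0\le\theta$, condition \eqref{eq:reserve} holds for any surrogate whose LMI is feasible with $\sqrt{2(1+\delta)}$ times its true error bound.
The initial conditions may be chosen adversarially, and no bound on higher derivatives of $f$, $g$, or $\Phi$ enters.
The theorem limits the number of failures, but does not reveal when the last one has occurred.

\begin{rem}
If $Q_0=0$ and $R_0=0$, the test on $x_0$ can be dropped and each run can start where the previous one failed.
The same proof then gives $\Phi(x_k)\to0$ along a single trajectory from any initial state.
\end{rem}

\begin{rem}
The matrix $G$ follows from $m$ transitions at $x=0$, and $F$ is approximated by $n$ difference quotients.
Lemma~\ref{lem:shift} remains valid for an estimate of $F$ if $\theta_0$ is computed with that estimate.
As $\theta_0$ is continuous in $F$, a sufficiently accurate estimate only uses up part of the reserve $\delta$.
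\end{rem}

\subsection{Sharpness of the threshold}\label{sec:sharp}
Beyond the circle $\theta^2+\theta_0^2=1$, polynomially many samples no longer suffice, even with a simulator and the exact linearization.

\begin{thm}\label{thm:lower}
Let $0<\bar\theta_0\le\bar\theta\le1$ and $\bar\theta^2+\bar\theta_0^2>1$.
There are $\kappa\ge3$ and $\epsilon>0$ such that, for every $m\ge2$, a finite family of smooth systems \eqref{eq:plant} with $n=m+1$ has the following properties.
\begin{enumerate}[(i)]
\item All members have the same linearization and satisfy Assumption~\ref{ass:exist} with $\Phi(x)=x$, $Q_0=0$, $R_0=0$, $\theta\le\bar\theta$, and $\theta_0\le\bar\theta_0$.
For every $\delta\le1$, their sets $\cX_0$ contain $x_0=(1,0,\dots,0)$.
\item Consider any randomized procedure that evaluates the dynamics at $T$ adaptively chosen pairs $(x,u)$, including the steps of a final run from $x_0$.
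For some member, this run reaches $\|x\|<1$ with probability at most $2Te^{-(m-1)\epsilon^2/2}$.
\end{enumerate}
\end{thm}
\begin{pf}
Choose $s\in(0,1)$ such that $t=s\bar\theta$ and $t_0=s\bar\theta_0$ satisfy $t^2+t_0^2>1$.
Let $b_0=(\sqrt{1-t_0^2},0,\dots,0)\in\R^m$ and $2\epsilon=t-\|b_0\|>0$.
The family is indexed by
\begin{equation*}
\sigma\in\{0\}\times\{\pm(m-1)^{-1/2}\}^{m-1},
\end{equation*}
and $b=b_0+t_0\sigma$ is a unit vector.
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and zero outside $(-1,1)$.
For $x=(x_1,y)\in\R\times\R^m$, put $\chi_1=\chi(x_1)$ and $\chi_2=\chi(\sigma^\top y/(2\epsilon\|x\|))$, and define
\begin{align*}
x_1^+&=x_1+\beta\big(\chi_1b_0+(1-\chi_1)(1-\chi_2)b\big)^\top y,\\
y^+&=u,
\end{align*}
where $\beta=1/(4k)$ and $k\ge1$ is fixed below.
The term containing $\chi_2$ vanishes near $x=0$.
So the system is smooth, and its linearization does not depend on $\sigma$.

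(i) Take the surrogate $x_1^+=x_1+\beta b^\top y$, $y^+=u$.
Its error satisfies
\begin{equation*}
\|\varepsilon\|/\beta\le\chi_1t_0\|x\|+(1-\chi_1)\chi_2|b^\top y|\le t\|x\|,
\end{equation*}
because $\chi_2\ne0$ implies $|b^\top y|\le(\|b_0\|+2\epsilon)\|x\|$.
The linear part of the error has norm $\beta t_0$.
With $\Omega=(s\beta)^{-2}I$ and $\omega=0$, we obtain $\theta\le\bar\theta$ and $\theta_0=\bar\theta_0$.

Under $u=-kbx_1$, the surrogate splits orthogonally into $m-1$ zero blocks and the block $\left[\begin{smallmatrix}1&\beta\\-k&0\end{smallmatrix}\right]$ acting on $(x_1,b^\top y)$.
The latter has the double eigenvalue $1/2$.
By the adjugate formula, its resolvent has norm at most $4\sqrt{k^2+6}$ on the unit circle.
Fix $k$ so large that this is below $4k/s=(s\beta)^{-1}$.
The strict bounded real lemma, applied to each block, gives \eqref{eq:lmi} with $B_1=0$, $Q=0$, some $\rho_*<1$, and some small $\lambda>0$.
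These numbers and $\|W_*\|$ are independent of $m$ and $\sigma$.
Now take $c_*=4\|W_*\|$ and $\kappa$ large.

(ii) Wherever $|\sigma^\top y|\le\epsilon\|x\|$, the system agrees with the reference system $x_1^+=x_1+\beta\chi_1b_0^\top y$, $y^+=u$.
On the reference system, $x_1=1$ is invariant under all inputs.
Run the procedure on it, and draw $\sigma$ uniformly and independently.
By Hoeffding's inequality, each query has $|\sigma^\top y|>\epsilon\|x\|$ with probability at most $2e^{-(m-1)\epsilon^2/2}$.
If this happens for no query, the procedure behaves identically on member $\sigma$, and its final run keeps $x_1=1$.
A union bound and averaging over $\sigma$ prove (ii).\hfill$\square$
\end{pf}

\section{Examples}\label{sec:examples}
We solve Problem $\mathsf C$ by hand for two systems, with $\psi(x)=x$.

\emph{Van der Pol oscillator:}
The Euler discretization with step $\Delta>0$ studied by \cite{source} is $x^+=Fx+G(u-q(x))$ with
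\begin{equation*}
F=\begin{bmatrix}1&\Delta\\-\Delta&1+\Delta\end{bmatrix},\quad
G=\begin{bmatrix}0\\\Delta\end{bmatrix},\quad q(x)=x_1^2x_2 .
\end{equation*}
Fix $\rho\in(0,1)$.
Since $(F,G)$ is controllable, there are $X\succ0$ and $Y$ such that, for all $\zeta$,
\begin{equation*}
\|(FX+GY)\zeta\|_{X^{-1}}^2+\|X\zeta\|^2+2\|Y\zeta\|^2\le\rho\,\zeta^\top X\zeta .
\end{equation*}
For $\gamma\le1$, the choice $p=0$, $d=-Gq$, and $S=2\gamma q^2/\rho$ satisfies \eqref{eq:Cb}.
Because $r=d$, condition \eqref{eq:Ca} follows if $S(x^+)\le\|x\|^2$.
On a compact $\cD$ we have $|q(x^+)|=(x_1+\Delta x_2)^2|x_2^+|\le C\|x\|$ for some $C>0$, so this holds for $\gamma\le\rho/(2C^2)$.
Theorem~\ref{thm:convex} thus gives, on every compact domain, six observables with a proven error bound and a feasible robust LMI.

\emph{Excluding liftings by one transition:}
The system $x_1^+=x_1(x_1+x_2)$, $x_2^+=u$ is brought to rest in two steps by $u=-x_1(x_1+x_2)$.
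It has $F=0$, $G=(0,1)$, and a second unforced equilibrium $\bar x=(1,0)$.
Suppose that $(\bar x,0)\in\cD$ and that $\mathsf C(\psi,\gamma,\rho)$ has a solution.
By \eqref{eq:Cb} at $x=0$, the matrix $X-GY$ is invertible.
Hence some $\zeta$ solves
\begin{equation*}
X\zeta=\bar x+p(\bar x)+G(Y\zeta+q(\bar x)).
\end{equation*}
The first entry of $v'$ is then $1$, so $\|v'\|_\gamma\ge1=\|v\|_\gamma$.
Now \eqref{eq:Ca} gives $(1-\rho)(\zeta^\top X\zeta+S(\bar x))\le0$, whereas \eqref{eq:Cb} gives $\zeta^\top X\zeta+S(\bar x)\ge1$.
Therefore no lifting $(x,\eta(x))$, of any dimension, has a first-order exact certificate on $\cD$, although the system is globally stabilizable.

\section{Conclusion}\label{sec:conclusion}
For first-order exact surrogates and weighted error bounds, we showed that the higher-order observables, the surrogate, and the robust controller can be found from one convex problem, given the first-order observables and two scalars.
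At most $2n+m+1$ observables are needed.
The same elimination gives a learning scheme with polynomially many failures that uses the linearization in place of an error bound, and its threshold is optimal for many inputs.

We did not obtain a convex description of the first-order observables, and we do not know whether the threshold is optimal for a single input.
Noisy data, delay liftings, and gain-scheduled or sum-of-squares designs are not covered.

\begin{thebibliography}{99}
\bibitem[Abuduweili and Liu(2026)]{tik}
A. Abuduweili and C. Liu. Making Koopman control guarantees hold on robots. arXiv:2611.20402, 2026.

\bibitem[Chen et~al.(2021)]{chen}
X. Chen, U. Ghai, E. Hazan, and A. Megretski. Robust online control with model misspecification. arXiv:2107.07732, 2021.

\bibitem[De~Persis et~al.(2023)]{cancel}
C. De Persis, M. Rotulo, and P. Tesi. Learning controllers from data via approximate nonlinearity cancellation. \emph{IEEE Trans. Autom. Control}, 68(10), 2023.

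\bibitem[Du et~al.(2020)]{du}
S.S. Du, S.M. Kakade, R. Wang, and L.F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In \emph{Proc. ICLR}, 2020.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Ho et~al.(2021)]{ho}
D. Ho, H.M. Le, J.C. Doyle, and Y. Yue. Online robust control of nonlinear systems with large uncertainty. In \emph{Proc. AISTATS}, 2021.

\bibitem[Korda and Mezi\'c(2020)]{korda}
M. Korda and I. Mezi\'c. Optimal construction of Koopman eigenfunctions for prediction and control. \emph{IEEE Trans. Autom. Control}, 65(12), 2020.

\bibitem[Krener(1984)]{krener}
A.J. Krener. Approximate linearization by state feedback and coordinate change. \emph{Syst. Control Lett.}, 5(3), 1984.

\bibitem[Lusch et~al.(2018)]{lusch}
B. Lusch, J.N. Kutz, and S.L. Brunton. Deep learning for universal linear embeddings of nonlinear dynamics. \emph{Nat. Commun.}, 9:4950, 2018.

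\bibitem[Manchester and Slotine(2017)]{ccm}
I.R. Manchester and J.-J.E. Slotine. Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design. \emph{IEEE Trans. Autom. Control}, 62(6), 2017.

\bibitem[Rantzer(2001)]{rantzer}
A. Rantzer. A dual to Lyapunov's stability theorem. \emph{Syst. Control Lett.}, 42(3), 2001.

\bibitem[Ravanbakhsh and Sankaranarayanan(2019)]{ravan}
H. Ravanbakhsh and S. Sankaranarayanan. Learning control Lyapunov functions from counterexamples and demonstrations. \emph{Auton. Robots}, 43, 2019.

\bibitem[Scherer(2000)]{scherer}
C.W. Scherer. An efficient solution to multi-objective control problems with LMI objectives. \emph{Syst. Control Lett.}, 40(1), 2000.

\bibitem[Shang et~al.(2026)]{shang}
X. Shang, M. Haseli, J. Cort\'es, and Y. Zheng. On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537, 2026.

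\bibitem[Simchowitz et~al.(2020)]{simchowitz}
M. Simchowitz, K. Singh, and E. Hazan. Improper learning for non-stochastic control. In \emph{Proc. COLT}, 2020.

\bibitem[Str\"asser et~al.(2023)]{source}
R. Str\"asser, J. Berberich, and F. Allg\"ower. Robust data-driven control for nonlinear systems using the Koopman operator. \emph{IFAC-PapersOnLine}, 56(2), 2023.

\bibitem[Str\"asser et~al.(2025)]{feedback}
R. Str\"asser, M. Schaller, K. Worthmann, J. Berberich, and F. Allg\"ower. Koopman-based feedback design with stability guarantees. \emph{IEEE Trans. Autom. Control}, 70(1), 2025.

\bibitem[Str\"asser et~al.(2026)]{survey}
R. Str\"asser, K. Worthmann, I. Mezi\'c, J. Berberich, M. Schaller, and F. Allg\"ower. An overview of Koopman-based control: From error bounds to closed-loop guarantees. \emph{Annu. Rev. Control}, 61:101035, 2026.

\bibitem[Williams et~al.(2015)]{edmd}
M.O. Williams, I.G. Kevrekidis, and C.W. Rowley. A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition. \emph{J. Nonlinear Sci.}, 25(6), 2015.

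\bibitem[Xie et~al.(2026)]{xie}
Y. Xie, Z. Xiong, J. Berberich, A. Papachristodoulou, and F. Allg\"ower. A Koopman set-membership approach for nonlinear data-driven control with stability guarantees. arXiv:2606.01378, 2026.

\bibitem[Yi and Manchester(2021)]{yi}
B. Yi and I.R. Manchester. On the equivalence of contraction and Koopman approaches for nonlinear stability and control. arXiv:2103.15033, 2021.
\end{thebibliography}

\end{document}
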